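# Exploring the Cost of Joint Training under Partial PL and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an over-parameterized model, each layer may be able to fit the data by itself. Li, Sattar, Thrampoulidis and Oymak formalized this as the Partial PL and Smoothness (PPLS) condition and used it to explain which layer becomes important during training. We ask whether layers that are easy to train separately must be easy to train together. We show that joint training has an unavoidable cost, and we determine it. For two layers with smoothness constants $L_1,L_2$ and condition number $\kappa\to\infty$, the critical learning rate of gradient descent is $(4+o(1))/(\sqrt{L_1L_2}\log\kappa)$. Above this rate, training can be trapped in an attracting cycle. Momentum removes only part of the cost. The optimal complexity of methods that move in the span of their gradients is $\Theta(\kappa\sqrt{\log\kappa}\,\log(1/\varepsilon))$, with an upper bound independent of depth. Training one layer and freezing the rest takes only $\kappa\log(1/\varepsilon)$ steps.

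## 1 Introduction

Many tools for understanding neural networks examine one group of weights at a time. Hessian-based pruning scores a weight by a diagonal entry of the Hessian [11], and block coordinate methods choose learning rates from its diagonal blocks [14]. Ordinary training moves all the weights at once, so it also depends on the off-diagonal blocks.

The two viewpoints meet in the "Larger Hessian Wins More" theorem of Li et al. [13, Theorem 4.3]. Its hypothesis, PPLS, concerns individual layers: layer $i$ is $L_i$-smooth and satisfies a Polyak–Łojasiewicz (PL) inequality with constant $\mu_i$. Its conclusion concerns joint training: gradient descent with learning rate $\eta\le 1/\sum_iL_i$ converges, and the importance of layer $i$ is controlled by $L_i/\sum_j\mu_j$. The proof passes from individual layers to the whole model using a positive semidefinite Hessian. That step is valid for convex losses, but PPLS also admits nonconvex ones. This leads to our question: *if every layer is easy to train alone, how hard is it to train them together?*

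**Contributions:** We answer this question under PPLS alone. Write $L=\sum_iL_i$, $\mu=\sum_i\mu_i$ and $\kappa=L/\mu$.

• **The critical learning rate:** For two layers, we find the convergence threshold of gradient descent, including its leading constant. It follows that the convergence claim of [13, Theorem 4.3] fails as stated. We recover all conclusions of that theorem, at every depth, for $\eta\le 1/(20L\log(e\kappa))$.

• **The complexity of joint training:** We give a momentum method that reduces the loss by a factor $\varepsilon$ in $O(\kappa\sqrt{\log(e\kappa)}\log(1/\varepsilon))$ queries. We prove a matching lower bound for every method that stays in the span of its gradients. On our hard instance, freezing either layer at initialization is asymptotically faster than all of these methods.

### 1.1 Related work

**PL losses and block methods:** Under joint smoothness, gradient descent needs $O(\kappa\log(1/\varepsilon))$ steps [9], and Yue, Fang and Lin proved that this is optimal [18]. These are the closest complexity results to ours. Under PPLS the upper bound fails, and the lower bound is no longer tight for span methods. For convex losses, smoothness of the blocks implies joint smoothness [14]. Block and simultaneous updates have been compared for least squares [16] and, under bounds on the full Hessian and its variation, for nonconvex losses [20].

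**Mixed derivatives:** It is classical that pure second derivatives do not control mixed ones [5, 15]. It is also classical that a bounded Laplacian gives a log-Lipschitz gradient [6]. Our Lemma 3.1 is a dimension-free estimate of this kind, proved by the usual semigroup approach to Zygmund regularity [17]. Our contribution is the resulting sharp theory for optimization.

**Acceleration and lower bounds:** Our algorithm uses the idea of turning a failure of convexity into a descent step [1], together with the energy argument of [7]. Its momentum schedule is modeled on methods for making gradients small [10, 12]. Our hard instance builds on the chains of [2, 3] and on geometrically shrinking stages as in [18]. The square root in our rate parallels the known dependence on the geometric mean of upper and lower curvature [4, 19]. Here the Hessian need not be bounded above or below.

Section 2 gives the definitions. Section 3 treats gradient descent, Section 4 treats general span methods, and Section 5 discusses limitations. All proofs are in the appendices.

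## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and logarithms are natural. Unless stated otherwise, $c,C$ and the constants in $\lesssim,\asymp$ are positive and absolute. The weights are split into layers, $\theta=(\theta^1,\dots,\theta^D)$, and $\nabla_i$ is the gradient in layer $i$.

**Definition 2.1 (PPLS [13]).** A loss $f$ with $\min f=0$ satisfies PPLS with parameters $L_i\ge\mu_i\ge0$ if, for every $i$:

- $\nabla_if$ exists and is $L_i$-Lipschitz in $\theta^i$ when the other layers are fixed;
- $\|\nabla_if(\theta)\|^2\ge2\mu_if(\theta)$ for all $\theta$.

We assume $\mu>0$. Let $\mathcal F(L_1,L_2,\kappa)$ be the class of two-layer PPLS losses, in any dimension, with $\mu_i=L_i/\kappa$. Gradient descent is the iteration $\theta_{\tau+1}=\theta_\tau-\eta\nabla f(\theta_\tau)$.

**Definition 2.2 (Natural importance [13]).** The importance $I_i(\theta,\theta_0)$ is the increase in loss when layer $i$ of $\theta$ is reset to its value in $\theta_0$. The importance $I_{-i}(\theta,\theta_0)$ is the increase when all other layers are reset.

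**Definition 2.3 (Layer-blind method).** A query at $\theta$ returns $f(\theta)$ and $\nabla f(\theta)$. A method is *layer-blind* if its queries satisfy
$$\theta_\tau\in\theta_0+\operatorname{span}\{\nabla f(\theta_0),\dots,\nabla f(\theta_{\tau-1})\}.$$

This is the standard span model. It includes arbitrary learning rate schedules, line searches, heavy-ball and Nesterov momentum, nonlinear conjugate gradients, and BFGS started from a multiple of the identity.

Our benchmark is to train only a layer with $\mu_i/L_i\ge1/\kappa$, which always exists. With learning rate $1/L_i$, each step multiplies the loss by at most $1-1/\kappa$.

## 3 Hidden Curvature and the Critical Learning Rate

PPLS does not bound the curvature in a direction that involves several layers. It does bound how fast that curvature changes with the length scale. Define the Taylor remainder
$$\mathcal R(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle .$$

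**Lemma 3.1 (Curvature across scales).** *Let $f$ satisfy PPLS. For every point $\theta$, unit vector $u$ and radius $r>0$, there is a number $H$ with the following property. For all $t\ne0$, both $\mathcal R(\theta+tu,\theta)$ and $\mathcal R(\theta,\theta+tu)$ differ from $Ht^2/2$ by at most*
$$Lt^2\Big(3+\tfrac12\big|\log(|t|/r)\big|\Big).$$

Nonnegativity of the loss forces $H=O(L)$ at the scale $r=\sqrt{f(\theta)/L}$. The PL inequality keeps a gradient step from being too short relative to this scale. Together, these give a safe learning rate.

**Theorem 3.2 (Larger Hessian wins more, without convexity).** *Let $f$ satisfy PPLS and let $0<\eta\le1/(20L\log(e\kappa))$. Then, for all $\theta$,*
$$f(\theta-\eta\nabla f(\theta))\le f(\theta)-\tfrac\eta2\|\nabla f(\theta)\|^2. \tag{3.1}$$
*Set $q=1-\eta\mu$ and $\kappa_i=L_i/\mu$. Gradient descent satisfies $f(\theta_\tau)\le q^\tau f(\theta_0)$ and*
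$$\begin{aligned}
\|\theta^i_\tau-\theta^i_0\|^2&\le8\kappa_if(\theta_0)/\mu,\\
I_i(\theta_\tau,\theta_0)&\le(8\kappa_i^2+4\kappa_iq^{\tau/2})f(\theta_0),\\
I_{-i}(\theta_\tau,\theta_0)&\ge(1-8\kappa_i^2-4\kappa_i-q^\tau)f(\theta_0).
\end{aligned}$$

These are the conclusions of [13, Theorem 4.3], for a smaller range of learning rates. We next show that the logarithmic reduction is necessary.

### 3.1 Characterizing the Threshold for Two Layers

**Theorem 3.3 (Critical learning rate).** *Fix $L_1,L_2>0$ and $\delta\in(0,1]$. The following hold for all sufficiently large $\kappa$.*

*(a) If $0<\eta\le\dfrac{4-\delta}{\sqrt{L_1L_2}\log\kappa}$, then for every $f\in\mathcal F(L_1,L_2,\kappa)$ and every initialization,*
$$f(\theta_\tau)\le(1-\delta\eta\mu/4)^\tau f(\theta_0).$$

*(b) If $\dfrac{4+\delta}{\sqrt{L_1L_2}\log\kappa}\le\eta\le\dfrac2L$, then for some $f\in\mathcal F(L_1,L_2,\kappa)$ with two weights per layer, gradient descent has an attracting cycle of period two with constant positive loss.*

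For $\eta>2/L$, gradient descent already diverges on $\frac12(\sqrt{L_1}a+\sqrt{L_2}b)^2$. Part (b) includes the rate $\eta=1/L$ allowed in [13]. Since the cycle is attracting, the failure occurs on an open set of initializations.

The threshold also has an invariance. The equivalent networks of [13, Lemma 4.1] multiply the two partial Hessians by $\lambda^{-2}$ and $\lambda^2$. This changes $L_1+L_2$ but preserves $\sqrt{L_1L_2}$. For each fixed $\lambda$, the leading term of the critical learning rate is therefore unchanged, as is Hessian-based importance.

## 4 Layer-Blind Training and the Role of Momentum

Theorem 3.3 leaves open whether a better optimizer can match the benchmark of Section 2. Our main result determines how close a layer-blind method can come.

**Theorem 4.1 (The cost of joint training).** *Let $0<\varepsilon\le1/16$.*

*(a) There is a deterministic layer-blind method that, given $L$ and $\mu$, finds a point with $f(\theta)\le\varepsilon f(\theta_0)$ for every PPLS loss within*
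$$C\kappa\sqrt{\log(e\kappa)}\,\log(1/\varepsilon)$$
*queries. The constant is independent of the dimension and the number of layers.*

*(b) For every $\kappa\ge C$, there is $f\in\mathcal F(1,1,\kappa)$ such that every layer-blind method started at $0$ has $f(\theta_\tau)>\varepsilon f(0)$ for all*
$$\tau<c\,\kappa\sqrt{\log\kappa}\,\log(1/\varepsilon).$$

For large $\kappa$, the worst-case costs on $\mathcal F(1,1,\kappa)$ are as follows.

| Training strategy | Queries |
|---|---|
| Gradient descent with the best constant learning rate | $\Theta(\kappa\log\kappa\,\log(1/\varepsilon))$ |
| Best layer-blind method | $\Theta(\kappa\sqrt{\log\kappa}\,\log(1/\varepsilon))$ |
| Train either layer and freeze the other | at most $\lceil\kappa\log(1/\varepsilon)\rceil$ |

The upper bound in the first row is Theorem 3.2. For the lower bound, Section 3.1 excludes $\eta\ge5/\log\kappa$. For smaller $\eta$, the loss $(a+b)^2/(2\kappa)$ shrinks by only $(1-2\eta/\kappa)^2$ per step.

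The square root arises as follows. Momentum handles positive curvature of order $L\log\kappa$ in $O(\sqrt{\log\kappa})$ steps. Strong negative curvature could disrupt this, but by Lemma 3.1 it persists at larger scales, where it yields a descent step. In the hard instance the two layers are symmetric, so a layer-blind method always moves them identically. Along such moves we hide curvature of order $\log\kappa$, which is enough to support chains of length $\sqrt{\log\kappa}$. The method must traverse about $\kappa$ chains for each constant-factor reduction of the loss.

## 5 Conclusion

Under PPLS, joint training costs an extra factor $\log\kappa$ for gradient descent and $\sqrt{\log\kappa}$ for the best span method. The importance bounds of [13] remain valid once the learning rate accounts for this.

These are worst-case statements for large $\kappa$. Our hard losses are constructed, and we do not claim that they arise from a standard architecture. Coordinate-wise methods such as Adam [8] lie outside the span model. Two questions remain. What is the exact constant in the critical learning rate for three or more layers? Can a natural network exhibit the hidden curvature used here?

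## Organization of the Supplementary Material

1. Appendix A establishes Lemma 3.1 and Theorem 3.2.
2. Appendix B establishes both sides of Theorem 3.3.
3. Appendix C gives the algorithm for Theorem 4.1(a).
4. Appendix D constructs the hard loss for Theorem 4.1(b).

## A Curvature across Scales

A step of size $1/L_i$ in layer $i$ cannot make the loss negative, so $\|\nabla_if\|^2\le2L_if$. Hence $\sqrt{2f}$ is $\sqrt{L_i}$-Lipschitz in layer $i$, and
$$\big|\sqrt{2f(\theta+h)}-\sqrt{2f(\theta)}\big|\le\sum_i\sqrt{L_i}\|h^i\|\le\sqrt L\|h\|. \tag{A.1}$$
Thus $f$ is continuous with at most quadratic growth. Each partial derivative is a uniform limit of continuous difference quotients. So $f$ is $C^1$, and its gradient has at most linear growth.

### A.1 Proof of Lemma 3.1

Choose one unit vector in each layer so that their span contains $u$, and identify this span with $\mathbb R^D$. On it, let $F(z)=f(\theta+z)$. The distributional Laplacian of $F$ is a function $g$ with $|g|\le L$.

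Let $F_\rho(z)=\mathbb EF(z+\rho Z)$, where $Z$ is standard Gaussian, and define $g_\rho$ in the same way. The heat equation gives $\partial_\rho F_\rho=\rho g_\rho$. Differentiating the Gaussian kernel gives
$$\partial_u^kg_\rho(z)=\rho^{-k}\,\mathbb E\big[g(z+\rho Z)\,\mathrm{He}_k(\langle Z,u\rangle)\big],$$
where $\mathrm{He}_k$ is the $k$th Hermite polynomial. The Gaussian mean of $|\mathrm{He}_k|$ is at most $1$ for $k\le2$; for $k=2$ it equals $4/\sqrt{2\pi e}$. For $k=3$ it is at most $\sqrt6<3$.

Set $\varphi(t)=F(tu)$ and $\varphi_\rho(t)=F_\rho(tu)$. Integrating over the smoothing radius yields
$$|\varphi_\rho-\varphi|\le\tfrac12L\rho^2,\qquad|\varphi_\rho'-\varphi'|\le L\rho,\qquad|\varphi_\rho''-\varphi_r''|\le L|\log(\rho/r)|,\qquad|\varphi_\rho'''|\le3L/\rho .$$
For the last bound we integrate from $\rho$ to infinity. The boundary term vanishes because quadratic growth gives $\varphi_s'''(t)=O(1/s)$ as $s\to\infty$, for fixed $t$.

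Take $H=\varphi_r''(0)$ and $\rho=|t|$. Replacing $\varphi$ by $\varphi_\rho$ changes either remainder by at most $2Lt^2$. The two remainders of $\varphi_\rho$ are $\int_0^t(t-s)\varphi_\rho''(s)\,ds$ and $\int_0^ts\varphi_\rho''(s)\,ds$. By the fourth bound, each is within $Lt^2$ of $\varphi_\rho''(0)t^2/2$. The third bound finishes the proof. ∎

### A.2 Proof of Theorem 3.2

**Step 1: Descent.** We may assume $f(\theta)>0$. Apply Lemma 3.1 with $u=-\nabla f(\theta)/\|\nabla f(\theta)\|$ and $r=\sqrt{f(\theta)/L}$. By (A.1), $f(\theta\pm ru)\le3Lr^2$. Therefore
$$Hr^2-6Lr^2\le f(\theta+ru)+f(\theta-ru)-2f(\theta)\le4Lr^2,$$
so $H\le10L$.

Put $x=\eta L$ and $t=\eta\|\nabla f(\theta)\|$. The inequalities $2\mu f\le\|\nabla f\|^2\le2Lf$ give $x/\sqrt\kappa\le t/r\le1$. Hence
$$\mathcal R(\theta+tu,\theta)\le\eta\|\nabla f(\theta)\|^2\cdot x\Big(8+\tfrac12\log\frac{\sqrt\kappa}x\Big).$$
The last factor is increasing in $x\le1$. At $x=1/(20\ell)$ with $\ell=\log(e\kappa)$, the parenthesis is at most $9.5+\frac34(\ell-1)\le10\ell$. So the factor is at most $1/2$, which proves (3.1).

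**Step 2: Importance.** By (3.1) and the PL inequality, $f(\theta_\tau)\le q^\tau f(\theta_0)$. Consequently
$$\|\theta_\tau^i-\theta_0^i\|\le\frac{\eta\sqrt{2L_if(\theta_0)}}{1-\sqrt q}\le\frac{\sqrt{8L_if(\theta_0)}}\mu=:R_i .$$
As in [13], the remaining bounds use only one layer at a time. Moving layer $i$ of a point $\theta$ by at most $R_i$ changes the loss by at most $R_i\sqrt{2L_if(\theta)}+L_iR_i^2/2$. Applying this at $\theta_\tau$ bounds $I_i$. Applying it at $\theta_0$ and subtracting $f(\theta_\tau)$ bounds $I_{-i}$. ∎

## B The Critical Learning Rate

In this appendix, $o(1)$ refers to $\kappa\to\infty$ with $L_1,L_2,\delta$ fixed, uniformly in $\eta$.

### B.1 Proof of Theorem 3.3(a)

Assume $f(\theta)>0$. Let $h=-\eta\nabla f(\theta)$ and $u_i=h^i/\|h^i\|$, and define
$$F(a,b)=f\big(\theta^1+au_1/\sqrt{L_1},\ \theta^2+bu_2/\sqrt{L_2}\big).$$
This function is $C^1$ and is $1$-smooth in each variable.

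**Step 1: Growth of the mixed coefficient.** Set
$$G(a,b)=\tfrac14\big[F(a,b)-F(-a,b)-F(a,-b)+F(-a,-b)\big],\qquad m(\rho)=G(\rho,\rho)/\rho^2 .$$
The function $G$ is $1$-smooth in each variable and vanishes on the axes. At $(\rho,\rho)$, both $|G-\rho\,\partial_aG|$ and $|G-\rho\,\partial_bG|$ are therefore at most $\rho^2/2$. It follows that $|m'(\rho)|\le1/\rho$.

For $R=\sqrt{f(\theta)}$, (A.1) gives $0\le F(\pm R,\pm R)\le6R^2$, so $m(R)\le3$. Thus $m(\rho)\le3+\log(R/\rho)$ for $\rho\le R$.

**Step 2: One gradient step.** Let $a=\sqrt{L_1}\|h^1\|$, $b=\sqrt{L_2}\|h^2\|$ and $\rho=\max(a,b)$. PPLS gives
$$\eta L/\sqrt{2\kappa}\le\rho/R\le\sqrt2\,\eta L\le1.$$
On $[-\rho,\rho]^2$, the function $F$ is within $\rho^2$ of its bilinear interpolant at the corners. The mixed coefficient of this interpolant is $m(\rho)$, so
$$F(a,b)-F(a,0)-F(0,b)+F(0,0)\le m(\rho)ab+4\rho^2 .$$
Adding the smoothness bounds along the two axes gives $\mathcal R(\theta+h,\theta)\le8\rho^2+ab\log(R/\rho)$.

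Since $\rho^2\le L\|h\|^2$ and $ab\le\frac12\sqrt{L_1L_2}\|h\|^2$, we obtain
$$f(\theta+h)\le f(\theta)-\eta\|\nabla f(\theta)\|^2\Big[1-8\eta L-\frac{\eta\sqrt{L_1L_2}}2\log\frac{\sqrt{2\kappa}}{\eta L}\Big].$$
The bracket is smallest at the largest permitted $\eta$, where it equals $\delta/4-o(1)\ge\delta/8$. The PL inequality now gives the claim. ∎

### B.2 Proof of Theorem 3.3(b)

Use the coordinates $(a,w_1)=\sqrt{L_1}\theta^1$ and $(b,w_2)=\sqrt{L_2}\theta^2$. In these coordinates we need PPLS with parameters $(1,1/\kappa)$ in each layer, and layer $i$ has learning rate $\eta L_i$.

**Step 1: Construction.** Let $K=2/(\eta\sqrt{L_1L_2})$, so that $2\le K\le\frac2{4+\delta}\log\kappa$. Fix exponents $\frac2{4+\delta}<e_1<e_2<\frac12$ and set
$$R=\kappa^{e_1},\qquad W=\kappa^{e_2},\qquad\nu=2/\sqrt\kappa,\qquad\alpha=K/\log R .$$
Then $R/W\to0$, $\nu W\to0$, and $\alpha$ is at most a fixed number less than $1$.

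Let $[a]_t$ denote $a$ clipped to $[-t,t]$, and define
$$\Phi(a,b)=\int_1^R[a]_t[b]_t\,\frac{dt}t .$$
Its derivative $\partial_a\Phi=\int_1^R\mathbf 1_{\{t>|a|\}}[b]_t\,dt/t$ is $1$-Lipschitz in $a$ and bounded by $R$. The same holds with $a$ and $b$ exchanged. Also $|\Phi|\le R^2$, and $\Phi=ab\log R$ on $[-1,1]^2$.

Let $p$ be the point with $(a,b)=(\sqrt{L_1},\sqrt{L_2})/(2\sqrt L)$ and $w=0$. Fix two smooth cutoffs with values in $[0,1]$, independent of $\kappa$:

- $\chi$ equals $1$ near $1$ and is supported in $[1/2,3/2]$;
- $\zeta$ equals $1$ near $\pm p$ and has compact support in $\{0<|a|,|b|<1\}$.

With $z=W+\nu(w_1+w_2)$, set
$$f=\tfrac12z^2+\alpha\,\chi(z/W)\,\Phi(a,b)-\nu W(w_1+w_2)\,\zeta .$$

**Step 2: PPLS.** The last term and its first two derivatives are $o(1)$. On each slice of the first layer, the gradient is Lipschitz and the Hessian is almost everywhere $\operatorname{diag}(\alpha\chi\,\partial_a^2\Phi,0)+o(1)$. Its norm is at most $1$ for large $\kappa$. The second layer is symmetric.

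Off the support of $\zeta$, we have $f=(\frac12+o(1))z^2$ and $\partial_{w_i}f=(1+o(1))\nu z$. Hence $\|\nabla_if\|^2\ge(8-o(1))f/\kappa$ there.

On the support of $\zeta$, we have $f=(\frac12+o(1))W^2$, so $f/\kappa\to0$. Meanwhile $\partial_af=Kb+o(1)$ and $\partial_bf=Ka+o(1)$ stay bounded away from zero. Both PL inequalities therefore hold strictly there. Finally, $f\ge0$, with equality when $z=0$.

**Step 3: The cycle.** Near $\pm p$,
$$f=\tfrac12W^2+\tfrac12\nu^2(w_1+w_2)^2+Kab .$$
At these two points the $w$-gradient vanishes, $\eta L_1Kb=2a$ and $\eta L_2Ka=2b$. So gradient descent exchanges $p$ and $-p$.

**Step 4: Attraction.** Now fix $\kappa$, and let $H_0$ be the Hessian of this quadratic. Its diagonal blocks have norm $\nu^2$. Take a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. At each of the two points, with $\xi$ denoting the displacement from that point, add to $f$ the term
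$$\tfrac12\,\omega\big(k^{-1}\log\|\xi\|\big)\ \xi^\top\big(\tfrac12I-H_0\big)\xi .$$
As $k\to\infty$, its support shrinks to the point and its $C^1$ norm tends to zero. On the support, the new Hessian is $(1-\omega)H_0+\frac\omega2I+O(1/k)$. Thus PPLS persists for large $k$.

The values and gradients at $\pm p$ are unchanged, and the Hessians there are now $I/2$. The Jacobian of the update at either point is diagonal, with entries $1-\eta L_i/2\in(0,1)$. The cycle is therefore attracting. ∎

## C An Optimal Layer-Blind Method

We prove Theorem 4.1(a) by constructing an epoch of $O(\sqrt{\log(e\kappa)})$ queries that multiplies the loss by at most $1-c_0/\kappa$. Here $c_0\le1/2$ is a small absolute constant, and no implicit constant below depends on it. Given a starting point $x_0$ with $f_0=f(x_0)>0$, set
$$N=\big\lceil2\sqrt{\log(e\kappa)}\big\rceil,\qquad M=256LN^2,\qquad\Delta=c_0f_0/\kappa,\qquad r=\sqrt{\Delta/L}.$$

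### C.1 The Momentum Schedule

Define $w_{N-1}=2$ and $w_{t-1}^2=(1+1/N)(w_t^2+w_t+2)$, with $w_{t-1}>0$. Define $A_N=1$ and, for $0\le t<N$,
$$A_{t+1}=(1+1/w_t)A_t,\qquad a_t=A_{t+1}-A_t=A_t/w_t .$$
The momentum coefficients are $\beta_0=0$ and $\beta_t=a_{t-1}/a_t\in(0,1)$. We also set
$$\sigma_t=A_{t-1}-a_{t-1}-A_{t+1}\beta_t^2\quad(1\le t<N),\qquad\sigma_N=A_{N-1}-a_{N-1}=\tfrac13 .$$

**Lemma C.1.** *For $t<N$, we have $A_t\asymp(N-t)^{-2}$ and $a_t\asymp(N-t)^{-3}$. For $1\le t\le N$, we have $\sigma_t\gtrsim N^{-1}(N-t+1)^{-2}$. Moreover, $\sigma_{N-1}\gtrsim1$.*

**Proof.** The bounds $w_t+\frac12\le w_{t-1}\le(1+1/N)^{1/2}(w_t+1)$ give $w_t\asymp N-t$. Next,
$$\frac{A_tw_{t-1}^2}{A_{t+1}w_t^2}=\Big(1+\frac1N\Big)\Big(1+\frac2{w_t^2+w_t}\Big).$$
These ratios exceed $1$ and have bounded product. So $A_{t+1}w_t^2\asymp1$, which gives the estimates on $A_t$ and $a_t$. Direct substitution gives, for $t<N$,
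$$\sigma_t=a_{t-1}\frac{w_{t-1}^2-1-w_t^2-w_t}{w_{t-1}+1}=\frac{a_{t-1}}{w_{t-1}+1}\Big(1+\frac{w_{t-1}^2}{N+1}\Big).$$
The remaining estimates follow. ∎

### C.2 Proof of Theorem 4.1(a)

An epoch has three parts.

1. With $v_0=0$, compute for $0\le t<N$
$$y_t=x_t+\beta_tv_t,\qquad x_{t+1}=y_t-\nabla f(y_t)/M,\qquad v_{t+1}=x_{t+1}-x_t,$$
querying all the points $x_t$ and $y_t$.
2. For each $t<N$ and each $z\in\{x_t,x_N\}$ with $z\ne y_t$, query the two points $z\pm r(y_t-z)/\|y_t-z\|$.
3. Return the queried point of smallest loss.

This is layer-blind and uses $O(N)$ queries. Suppose, for a contradiction, that every queried point has loss at least $f_0-\Delta$.

**Step 1: Approximate convexity.** Let $z\in\{x_t,x_N\}$. Suppose that $f(z)\le f_0+\Delta$ and $0<\rho:=\|y_t-z\|\le r$. Apply Lemma 3.1 at $z$ with $u=(y_t-z)/\rho$ and radius $r$. The two extra queries show that
$$-4Lr^2\le f(z+ru)+f(z-ru)-2f(z)\le Hr^2+6Lr^2,$$
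so $H\ge-10L$. Therefore
$$-\mathcal R(z,y_t)\le L\rho^2\big(8+\tfrac12\log(r/\rho)\big)\le8Lr^{1/2}\rho^{3/2}. \tag{C.1}$$
The final bound also holds when $\rho=0$.

The learning rate $1/M$ is covered by (3.1). Expanding the square below shows that, for every $z$,
$$f(x_{t+1})-f(z)\le\tfrac M2\big(\|y_t-z\|^2-\|x_{t+1}-z\|^2\big)-\mathcal R(z,y_t). \tag{C.2}$$

**Step 2: The iterates stay close.** We show by induction that
$$f(x_t)+\tfrac M2\|v_t\|^2\le f_0+t\Delta/N\qquad(0\le t\le N).$$
If this holds at $t$, then $f(x_t)\le f_0+\Delta$ and $\frac M2\|v_t\|^2\le2\Delta$. The latter means $\|v_t\|\le r/(8N)$. Then (C.1) gives $-\mathcal R(x_t,y_t)\le8Lr\|v_t\|\le\Delta/N$, and (C.2) with $z=x_t$ gives the claim at $t+1$.

In particular, $f(x_N)\le f_0+\Delta$ and $\|y_t-x_N\|\le\sum_{j=t}^N\|v_j\|\le r$. So (C.1) applies to every pair used by the algorithm.

**Step 3: A weighted sum.** Multiply (C.2) with $z=x_t$ by $A_t$, multiply (C.2) with $z=x_N$ by $a_t$, and sum over $t<N$. The left sides telescope to $-A_0(f_0-f(x_N))\ge-A_0\Delta$.

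For the right sides, write $d_t=\|x_t-x_N\|^2$. For $t\ge1$,
$$\|y_t-x_N\|^2=d_t-\beta_t(d_{t-1}-d_t)+\beta_t(1+\beta_t)\|v_t\|^2 .$$
Since $a_t\beta_t=a_{t-1}$, the terms involving $d_t$ telescope to $a_{N-1}\|v_N\|^2$. The total coefficient of $\frac M2\|v_t\|^2$ is then $-\sigma_t$. Hence
$$S:=\frac M2\sum_{t=1}^N\sigma_t\|v_t\|^2\le A_0\Delta+8Lr^{1/2}\sum_{t<N}\Big(A_t\|v_t\|^{3/2}+a_t\|y_t-x_N\|^{3/2}\Big). \tag{C.3}$$

**Step 4: Absorbing the errors.** Write $S=X^2\Delta/N^2$ with $X\ge0$. Lemma C.1 gives
$$\sum_{t=1}^N\frac{\|v_t\|^2}{(N-t+1)^2}\lesssim\frac{X^2r^2}{N^3}.$$
By Hölder's inequality, $\sum_{t<N}A_t\|v_t\|^{3/2}\lesssim(Xr)^{3/2}N^{-9/4}$. By Cauchy–Schwarz, $\|y_t-x_N\|\lesssim Xr\,((N-t)/N)^{3/2}$. Thus
$$\sum_{t<N}a_t\|y_t-x_N\|^{3/2}\lesssim(Xr)^{3/2}N^{-9/4}\sum_{s=1}^Ns^{-3/4}\lesssim(Xr)^{3/2}N^{-2}.$$
Substituting into (C.3) gives $X^2\lesssim1+X^{3/2}$, so $X\lesssim1$.

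Finally, $\nabla f(y_{N-1})=M(\beta_{N-1}v_{N-1}-v_N)$ and $\sigma_{N-1},\sigma_N\gtrsim1$. It follows that
$$\|\nabla f(y_{N-1})\|^2\lesssim MS\lesssim L\Delta=c_0\mu f_0 .$$
The PL inequality bounds the left side below by $2\mu(f_0-\Delta)\ge\mu f_0$. This is a contradiction for small $c_0$. Each epoch therefore lowers the loss by at least $\Delta$, and $\lceil c_0^{-1}\kappa\log(1/\varepsilon)\rceil$ epochs suffice. ∎

## D Theorem 4.1(a) Is Tight

We prove Theorem 4.1(b) in three stages. We build a slow chain that is smooth in each layer, extend it to a PPLS loss, and then connect shrinking copies of it.

### D.1 A Chain with Hidden Curvature

Let $T$ be a large integer, $m=\lfloor\sqrt{\log T}\rfloor$ and $n=T(m+1)$. Split $x\in\mathbb R^n$ into consecutive groups $(u_j,c_{j,1},\dots,c_{j,m-1},v_j)$ for $1\le j\le T$. Put $\ell_{j,0}=u_j$, $\ell_{j,m}=v_j$, and $\ell_{j,k}=\sqrt m\,c_{j,k}$ otherwise. Define a matrix $B$ by
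$$(Bx)_{j,k}=\frac{\ell_{j,k}-\ell_{j,k-1}}{2\sqrt m}\qquad(1\le k\le m).$$
Then $B^\top B$ is tridiagonal, and
$$\|B\|\le1,\qquad|u_j-v_j|\le2m\|Bx\|,\qquad\|B^\top\xi\|\ge\|\xi\|/(3m). \tag{D.1}$$
The first two bounds follow from Cauchy–Schwarz. For the third, solve $Bx=\xi$ with all $u_j=0$. The solution has $\|x\|\le3m\|\xi\|$, and $\|\xi\|^2=\langle B^\top\xi,x\rangle$.

Let $a$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $b(u)=1/(1+e^{-u})$ and $\pi(u)=u_-^4/(1+u_-^2)$, where $u_-=\max(-u,0)$. With $v_0=1$, set
$$\phi(x)=\sum_{j=1}^T\big[1-a(v_{j-1})b(u_j)+\pi(u_j)\big].$$
This function is nonnegative, $C^2$ and nonincreasing in every coordinate, with $\|\nabla^2\phi\|\le C$. We have $|\partial_{u_j}\phi|=a(v_{j-1})b'(u_j)+|\pi'(u_j)|$ and $\pi\le1+(\pi')^2$. Hence, for an absolute $c_1>0$,
$$\phi\le2T+\|\nabla\phi\|^2,\qquad\text{and}\qquad\|\nabla\phi\|\ge c_1\ \text{ if }v_{j-1}\ge1\text{ and }u_j\le2\text{ for some }j. \tag{D.2}$$

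For $x,y\in\mathbb R^n$, write $\sigma=\|Bx\|^2+\|By\|^2$ and $\psi(\sigma)=\log\frac{T+\sigma}{1+\sigma}$. Define
$$P(x,y)=T+\phi(x)+\phi(y)+\sigma+\langle Bx,By\rangle\,\psi(\sigma).$$
Let $S_k$ be the subspace of pairs $(x,x)$ with $x$ supported on the first $k$ coordinates. Let $d$ be the distance from $(x,y)$ to $S_{n-1}$.

**Lemma D.1.** *The function $P$ has the following properties.*

*(i) $P\ge T/2$, and $\|\nabla_x^2P\|,\|\nabla_y^2P\|\le C$.*

*(ii) $P(0)\le3T$, $P\ge T$ on $S_{n-1}$, and $\nabla P(S_k)\subseteq S_{k+1}$ for $k<n$.*

*(iii) $\min(\|\nabla_xP\|,\|\nabla_yP\|)+d\ge c\sqrt{P/T}$ everywhere.*

**Proof.** (i) We have $0\le\psi\le T/(1+\sigma)$, $|\psi'|\le(1+\sigma)^{-1}$ and $|\psi''|\le(1+\sigma)^{-2}$. In particular, the last term of $P$ has absolute value at most $T/2$. With $X=Bx$ and $Y=By$, the Hessian in $X$ of the last two terms is
$$2I+2\psi'(XY^\top+YX^\top)+2\langle X,Y\rangle\psi'I+4\langle X,Y\rangle\psi''XX^\top .$$
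Its norm is at most $7$. The bound in $y$ follows by symmetry.

(ii) The bounds on values are immediate. Let $\beta=2+2\langle X,Y\rangle\psi'\in[1,3]$. Then
$$\nabla_xP=\nabla\phi(x)+(\beta+\psi)B^\top B\bar x,\qquad\bar x=\frac{\beta x+\psi y}{\beta+\psi}. \tag{D.3}$$
On $S_k$, the two partial gradients agree and $\bar x=x$. The support grows by at most one coordinate, because $B^\top B$ is tridiagonal and $a(0)=a'(0)=\pi'(0)=0$.

(iii) By symmetry it suffices to bound $e:=\|\nabla_xP\|+d$. The vector $k_j=(1,m^{-1/2},\dots,m^{-1/2},1)$, supported on group $j$, satisfies $Bk_j=0$ and $\|k_j\|^2\le3$. Thus
$$\langle k_j,\nabla_xP\rangle=\partial_{u_j}\phi(x)+\partial_{v_j}\phi(x).$$
Both terms on the right are nonpositive. Squaring and summing over $j$ gives $\|\nabla\phi(x)\|\le\sqrt3\,e$. Then (D.1) and (D.3) give
$$(1+\psi)\|B\bar x\|\le9me. \tag{D.4}$$

The point $\bar x$ lies between $x$ and $y$, and $\|x-y\|\le\sqrt2\,d$. Hence $\sigma\lesssim m^2e^2$ and $\|\nabla\phi(y)\|\lesssim e$. By (D.2), $P\le6T+Cm^2e^2$. Since $m^2\le T$, it remains to show that $e$ is bounded below by an absolute constant.

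Suppose $e$ is smaller than a sufficiently small absolute constant. Then $\sigma\le m^2$, so $\psi\ge\log(T/(1+m^2))\ge m^2/2$. Now (D.4) and (D.1) give $|u_j(x)-v_j(x)|\le38e<1$ for all $j$. Also $|v_T(x)|\le d<1$. At the first index $j$ with $v_j(x)<1$, we have $v_{j-1}\ge1$ and $u_j\le2$. By (D.2), $c_1\le\|\nabla\phi(x)\|\le\sqrt3\,e$, a contradiction. ∎

### D.2 Extending the Chain to a PPLS Loss

We add one weight to each layer, so that the layers are $(x,w_1)$ and $(y,w_2)$. We identify $S_k$ with $S_k\times\{w=0\}$. The new weights supply a descent direction away from $S_{n-1}$, and their gradient vanishes on $S_{n-1}$.

**Lemma D.2.** *There is a $C^2$ loss $F$ with $\min F=0$ such that, in both layers,*
$$\|\nabla_i^2F\|\le C,\qquad\|\nabla_iF\|^2\ge cF/T .$$
*Moreover, $F(0)=1$, $F\ge1/3$ on $S_{n-1}$, and $\nabla F(S_k)\subseteq S_{k+1}$ for $k<n$.*

**Proof.** Let $\rho=\sqrt P$. Since $P$ is nonnegative and $C$-smooth in $x$, we have $\|\nabla_x\rho\|\le C$ and $\|\nabla_x^2\rho\|\le C/\rho$. The same holds in $y$.

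Fix a smooth compactly supported $\gamma$ with $\gamma=1$ on $[-1,1]$ and $|\gamma'|\le1/2$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Let $\nu=c_2/\sqrt T$, with $c_2$ small, and let $s=\nu(w_1+w_2)$. Define
$$\tilde F=z^2-J,\qquad z=s+\rho\,\gamma(s/\rho),\qquad J=2s\rho\ \zeta\Big(\frac{d^2+\|w\|^2}{\nu^2\rho^2}\Big).$$

**Step 1: Smoothness.** As a function of $(\rho,s)$, the term $z^2$ is homogeneous of degree two and equals $s^2$ when $|s|\ge C\rho$. Its second derivatives are therefore bounded, and its $\rho$-derivative is $O(\rho)$.

Let $\xi$ be the projection of $(x,y)$ onto the orthogonal complement of $S_{n-1}$, so that $d=\|\xi\|$. The term $J$ is a fixed smooth function of $(\nu\rho,\xi,w)$, homogeneous of degree two. It is supported in
$$U=\{d^2+\|w\|^2\le\nu^2\rho^2\}.$$
In these variables its first derivatives are $O(\nu\rho)$ and its second derivatives are $O(1)$, uniformly in the dimension. The chain rule gives $\|\nabla_i^2\tilde F\|\le C$.

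**Step 2: The PL inequalities.** Outside $U$, we have $\tilde F=z^2$ and $\partial_sz\ge1/2$. Hence $|\partial_{w_i}\tilde F|^2\ge\nu^2\tilde F$.

Inside $U$, we have $|s|\le2\nu^2\rho\le\rho/2$. Thus $z=s+\rho$ and $0<\tilde F\le4\rho^2$. By Lemma D.1(iii),
$$\|\nabla_x\tilde F\|=\|(1+s/\rho)\nabla_xP-\nabla_xJ\|\ge\tfrac12\big(c/\sqrt T-\nu\big)\rho-C\nu\rho\ge2\nu\rho$$
when $c_2$ is small enough. The same holds in $y$. So $\|\nabla_i\tilde F\|^2\ge\nu^2\tilde F$ everywhere. The minimum is $0$, because $z$ vanishes for some $s$, necessarily outside $U$.

**Step 3: The chain is preserved.** In a neighborhood of $S_{n-1}$,
$$\tilde F=(s+\rho)^2-2s\rho=P+s^2.$$
So on $S_{n-1}$ we have $\tilde F=P$ and $\nabla\tilde F=(\nabla P,0)$. The function $F(\theta)=\tilde F(\sqrt{P(0)}\,\theta)/P(0)$ has the same PPLS constants, and Lemma D.1(ii) gives its remaining properties. ∎

### D.3 Proof of Theorem 4.1(b)

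Let $K=\lfloor\log_4(1/(4\varepsilon))\rfloor$, so that $K\ge1$ and $K\asymp\log(1/\varepsilon)$. Take $K$ copies $\theta_{(1)},\dots,\theta_{(K)}$ of the variables of $F$. Layer $i$ of the new model is the union of layer $i$ over all copies. Write $F_k=F(2^k\theta_{(k)})$ and $F_0=0$.

Fix two smooth functions:

- $A$ is nondecreasing, with $A=0$ on $[0,1/6]$ and $A=1$ on $[1/3,\infty)$;
- $\Gamma$ satisfies $-1\le\Gamma'\le0$, $\Gamma'(1)=-1$, and $\Gamma=0$ on $[2,\infty)$.

In particular, $0\le\Gamma\le2$ on $[0,\infty)$. Define
$$f=\sum_{k=1}^K4^{-k}\big[F_k+A(F_{k-1})\Gamma(F_k)\big].$$
Then $\min f=0$ and $f(0)\le1$. The gradient in copy $k$ is $2^{-k}b_k\nabla F(2^k\theta_{(k)})$, where
$$b_k=1+A(F_{k-1})\Gamma'(F_k)+\tfrac14A'(F_k)\Gamma(F_{k+1}).$$
The last term is omitted for $k=K$.

**Step 1: Smoothness.** The derivatives of $A$ and $\Gamma$ vanish beyond $2$, and $\|\nabla_iF\|\le C$ wherever $F\le2$. So $A\circ F$ and $\Gamma\circ F$ are bounded, with bounded first and second derivatives in each layer. Every summand of $f$ therefore has a bounded Hessian in each layer. Each summand involves only two consecutive copies, so $\|\nabla_i^2f\|\le C$, independently of $K$.

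**Step 2: The PL inequalities.** Call $k$ *open* if $F_{k-1}\le1/6$ or $F_k\ge2$. An open index has $b_k\ge1$. Hence
$$\|\nabla_if\|^2\ge\frac cT\,Q,\qquad Q=\sum_{k\text{ open}}4^{-k}F_k .$$
If all $F_k\le1/6$, then $f=Q$. Otherwise, let $k_*$ be the first index with $F_{k_*}>1/6$. Every $k\le k_*$ is open and has $A(F_{k-1})=0$. For $k>k_*$, the bracket in $f$ is at most $F_k\mathbf 1_{\{k\text{ open}\}}+4$. Thus
$$f\le Q+\tfrac43\,4^{-k_*}\le9Q .$$
After dividing $f$ by an absolute constant and taking $T=\lfloor c\kappa\rfloor$, we obtain a member of $\mathcal F(1,1,\kappa)$. This division affects neither gradient spans nor loss ratios.

**Step 3: One coordinate per query.** For $1\le k\le K$ and $0\le j<n$, let $V_{(k-1)n+j}$ be the subspace on which the copies before $k$ are arbitrary, copy $k$ lies in $S_j$, and the later copies are zero. Let $V_{Kn}$ be the whole space. These subspaces are increasing, and $V_0=\{0\}$.

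On $V_{(k-1)n+j}$, we have $F_k\ge1/3$ and $F_l=1$ for $l>k$. Therefore $b_l=1-1+0=0$ for all $l>k$. Together with Lemma D.2, this gives $\nabla f(V_\tau)\subseteq V_{\tau+1}$.

By induction, every layer-blind method started at $0$ has $\theta_\tau\in V_\tau$. For $\tau<Kn$, it follows that
$$f(\theta_\tau)\ge4^{-K}/3\ge4\varepsilon/3>\varepsilon f(0).$$
Since $Kn=KT(m+1)\asymp\kappa\sqrt{\log\kappa}\,\log(1/\varepsilon)$, the proof is complete. ∎
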